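# Sharp Rates for Linear Model Estimators under an Infill Asymptotic Domain of Unrestricted Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a bounded interval with Ornstein-Uhlenbeck errors, the maximum likelihood estimators of an intercept and a slope are inconsistent. We determine how much of this conclusion follows from the boundedness of the domain alone. We keep the covariance $e^{-\lambda\|x-x'\|}$ and allow $n$ sites in a Euclidean space of any dimension, with one site at the origin and all distances at most $C$. For fixed $\lambda$ and $C$, the smallest attainable variance of the intercept estimator, and of the slope estimator along one coordinate, is

$$\exp\left\{-\left(\tfrac32+o(1)\right)\left(\frac{2\lambda^2C^2\log n}{\pi}\right)^{1/3}\right\}.$$

The lower bound holds for every design. It is attained by an explicit sequence of sites in Hilbert space that does not depend on $\lambda$, and by designs in $\mathbb R^d$ whenever $d/\log n\to\infty$. A bounded domain therefore permits consistency, but only at a rate slower than every power of $n$. As a consequence, on a ball of fixed diameter in $\mathbb R^d$, the sample size needed to approach the limiting variance grows at least exponentially with $d$.

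## 1. INTRODUCTION

Correlated observations are commonly indexed by a time or a location. In computer experiments the index can also be a long vector of inputs, or an entire curve regarded as a point of a Hilbert space (Reding et al. 2024). The index often ranges over a bounded set, which leads to infill asymptotics (IA) (Cressie 1993; Stein 1999). In that setting additional observations need not drive the variance of an estimator to zero (Morris and Ebey 1984; Lahiri 1996).

Natoli et al. (2024) define an IA domain by requiring the largest distance between samples to tend to a finite constant $C$. For Ornstein-Uhlenbeck (OU) errors at evenly spaced times in $[0,1]$, they show that the intercept and slope variances have positive limits. They also observe that these limits are approached quickly, and they propose finding the sample size at which data collection should stop. Consistency on an interval can be restored by changing to a very smooth covariance, such as the Gaussian (Dette and Zhigljavsky 2021).

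The goal of this paper is to find how far the variances can be reduced when both the exponential covariance and the bound $C$ are kept, and only the arrangement of the sites, including their dimension, is free. Put

$$L_n=\left(\frac{2\lambda^2C^2\log n}{\pi}\right)^{1/3}.$$

For fixed $\lambda$ and $C$, we prove that the smallest variance with $n$ sites is $\exp\{-(\frac32+o(1))L_n\}$ in each of the three models of Natoli et al. (2024).

The closest earlier work concerns the magnitude of a metric space (Leinster 2013), which equals the reciprocal of the variance in the intercept only model. An inequality of Meckes (2020) implies a lower bound on that variance with $\frac\pi2L_n$ in place of $L_n$. Leinster and Meckes (2023) used points on distinct coordinate axes to construct compact sets of infinite magnitude for the $\ell_1$ distance. Our example also uses distinct axes, but with Euclidean distance. We remove the factor $\pi/2$, construct designs that match the improved bound, and obtain the same constant for the slope. We know of no earlier sharp rate in $n$.

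Section 2 sets out the model and the standard results we use. Section 3 proves the lower bound and gives the example for the intercept only model. Sections 4 and 5 treat the other two models, and Section 5 also covers finite dimensions and sample size. Section 6 discusses the findings.

## 2. BACKGROUND

We retain the distance condition from the definition of an IA domain and drop the requirement that the sites lie on a line.

Definition – *An $n$-design is a set of at most $n$ distinct sites $x_i$ in a real Hilbert space, one of which is the origin, such that $\|x_i-x_j\|\le C$ for all $i,j$.*

The origin plays the role of the first sampling time $t_1=0$. Fix a unit vector $\mathbf e$ and let $t_i=\langle\mathbf e,x_i\rangle$ be the regressor. The model is

$$\boldsymbol Y=\boldsymbol X\boldsymbol\beta+\boldsymbol\varepsilon,\qquad \boldsymbol\varepsilon\sim N(0,\boldsymbol\Sigma),\qquad \Sigma_{ij}=e^{-\lambda\|x_i-x_j\|}.\tag{1}$$

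Row $i$ of $\boldsymbol X$ is $1$ in the intercept only model, $t_i$ in the slope only model, and $(1,t_i)$ in the intercept and slope model. This gives four estimators in all, each computed with the true $\lambda$. On a line, the errors in (1) form an OU process.

For real weights $w$, write $Q(w)=w'\boldsymbol\Sigma w$. The maximum likelihood estimator (MLE) of a coefficient is its best linear unbiased estimator, so

$$Var(\hat\beta_j)=\min\Big\{Q(w):\ \sum_i w_iY_i\text{ is unbiased for }\beta_j\Big\}.\tag{2}$$

The variance is infinite if no such weights exist. By (2), adding sites never increases a variance.

Multiplying all sites by $\lambda$ reduces (1) to the case $\lambda=1$. This changes a slope variance only by a constant factor, which our error terms absorb. **All proofs use these rescaled sites.** Jung's (1901) theorem states that a finite Euclidean set of diameter $D$ lies in a ball of radius $D/\sqrt2$. The rescaled sites thus lie in a ball of radius $R$, where

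$$R=\lambda C/\sqrt2,\qquad L_n^3=4R^2\log n/\pi.$$

The exponential covariance is a mixture of Gaussian covariances (Schoenberg 1938):

$$e^{-\sqrt u}=\int_0^\infty e^{-su}p(s)\,ds,\qquad p(s)=\frac{s^{-3/2}e^{-1/(4s)}}{\sqrt{4\pi}}.\tag{3}$$

We also use the extended maximum principle (Ransford 1995). Let a subharmonic function be bounded above on a plane domain whose boundary contains a segment. If its upper limit is at most $0$ at all but finitely many boundary points, counting $\infty$ as a point, then it is at most $0$ throughout the domain.

In a fixed dimension $d$, all four estimators remain inconsistent. Indeed, the spectral density is proportional to $(1+\|\xi\|^2)^{-(d+1)/2}$. On the bounded domain each regressor agrees with a smooth, compactly supported function $f$. Fourier inversion and the Cauchy-Schwarz inequality then give $|\sum w_if(x_i)|^2\le K_fQ(w)$, with $K_f$ independent of the design.

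For comparison, we record the earlier bound that does not depend on dimension. Meckes (2020, proof of Corollary 2) shows that

$$\mathbf 1'\boldsymbol\Sigma^{-1}\mathbf 1\le\sum_{k\ge0}\frac{\pi^{k/2}V_1^k}{\Gamma(1+k/2)\,4^k\,k!}.$$

Here $V_1=\sqrt{2\pi}\,E\max_i\langle G,x_i\rangle$, with $G$ standard normal, is the first intrinsic volume of the convex hull of the sites. Since $V_1\le 2R\sqrt{\pi\log n}$, Stirling's formula bounds the sum by $\exp\{(\frac32+o(1))\frac\pi2L_n\}$. Our proofs do not use this inequality.

## 3. INTERCEPT ONLY MODEL

In this model the unbiasedness condition in (2) is $\sum w_i=1$. On $[0,1]$ the limiting variance is $2/(2+\lambda)$, a value that Natoli et al. (2024) credit to earlier work of White.

*3.1 Lower bound*

We associate an entire function with the weights. The first lemma limits its growth, and the second limits its value at zero. The first proof uses random projection to a fixed dimension, as in Johnson and Lindenstrauss (1984) and Matoušek (1990).

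**Lemma 1:** For every $\eta>0$ there is a constant $K_\eta$ with the following property. For any set of at most $n$ distinct sites in any dimension, any real weights $w$, and any real $1$-Lipschitz function $f$ on the sites with $|f|\le1$,

$$\Big|\sum_i w_if(x_i)\Big|\le K_\eta\,n^{1/2+\eta}\,Q(w)^{1/2}.$$

**Proof:** Choose an odd integer $m=2q-1\ge5$ with $3/m\le\eta$. The letter $K$ denotes constants, at least $1$, that depend only on $m$. Let $S<\infty$ be the supremum of the left side over all permitted $f$. We may assume that the sites lie in some $\mathbb R^d$. The proof has three parts.

*Projection.* Let $\mathbf G$ be an $m\times d$ matrix of independent standard normal entries, and put

$$W(\xi)=\sum_jw_je^{\mathrm i\langle\xi,\mathbf Gx_j\rangle},\qquad \xi\in\mathbb R^m.$$

Let $\nu$ be the rotation invariant law on $\mathbb R^m$ under which $\|\xi\|^2/2$ has density $p$. The density of $\nu$ is a constant multiple of $\|\xi\|^{-m-1}e^{-1/(2\|\xi\|^2)}$. By (3), $E\int|W|^2d\nu=Q(w)$. Markov's inequality shows that, with probability at least $1/2$,

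$$\int_{\|\xi\|\ge1}|W(\xi)|^2\|\xi\|^{-2q}\,d\xi\le KQ(w).\tag{4}$$

Each ratio $\|\mathbf G(x_i-x_j)\|/\|x_i-x_j\|$ has the $\chi_m$ distribution. It falls outside $[1/b,b]$ with probability at most $Kb^{-m}$. For $b=Kn^{2/m}$ with $K$ large, all the ratios lie in $[1/b,b]$ with probability at least $2/3$. Fix a matrix $\mathbf G$ for which this and (4) both hold.

*Extension.* Let $B=\{\mathbf Gx_i\}$. The function $\mathbf Gx_i\mapsto f(x_i)$ is $b$-Lipschitz on $B$. It therefore extends to a $b$-Lipschitz function $g$ on $\mathbb R^m$ with $|g|\le1$ (McShane 1934, followed by truncation).

Let $0<\delta\le1$ and $\delta_j=2^{-j}\delta$. Fix a smooth probability density supported in the unit ball, and let $g_j$ be the mollification of $g$ by this density at scale $\delta_j$. Let $\chi_j$ be the same mollification of the indicator of the $\delta_j$-neighborhood of $B$. Then $\chi_j=1$ on $B$, and the support of $\chi_j$ has volume at most $Kn\delta_j^m$. Define

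$$\psi=\chi_0g_0+\sum_{j\ge1}\chi_j(g_j-g_{j-1}).$$

For $0\le a\le q$, the derivatives of order $a$ of the first term are bounded by $K\delta^{-a}$. Those of term $j\ge1$ are bounded by $Kb\delta_j^{1-a}$. The series thus converges uniformly, and it telescopes on $B$ to give $\psi(\mathbf Gx_i)=f(x_i)$.

Since $m=2q-1$, the derivatives of order $q$ have $L^2$ norm at most $K(n/\delta)^{1/2}$ for the first term and $Kb(n\delta_j)^{1/2}$ for term $j$. Summing over $j$ gives

$$\|\psi\|_{L^1}\le Kbn\delta^m,\qquad \Big(\int\|\xi\|^{2q}|\hat\psi(\xi)|^2d\xi\Big)^{1/2}\le Kb(n/\delta)^{1/2}.\tag{5}$$

In particular $\hat\psi$ is integrable, because $2q>m$.

*Inversion.* We have $\sum w_if(x_i)=(2\pi)^{-m}\int\hat\psi\,W\,d\xi$. For $\|\xi\|\le1$, the sine and cosine of $\langle\xi,\mathbf Gx\rangle$ are $b$-Lipschitz on the sites and bounded by $1$, so $|W(\xi)|\le2bS$. For $\|\xi\|\ge1$ we use (4), (5) and the Cauchy-Schwarz inequality. Taking the supremum over $f$ yields

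$$S\le Kb(n/\delta)^{1/2}Q(w)^{1/2}+Kb^2n\delta^mS.$$

Choose $\delta$ so that the last term equals $S/2$. Then $\delta^{-1/2}\le Kn^{(1+4/m)/(2m)}\le Kn^{1/m}$, and hence $S\le Kn^{1/2+3/m}Q(w)^{1/2}$. Q.E.D.

**Lemma 2:** Fix $R>0$. Suppose that $F$ is entire and satisfies

$$\int_0^\infty|F(s)|^2(1+s)^{-3/2}e^{-1/(4s)}\,ds\le1,\tag{6}$$

$$|F(s)|\le e^N(1+|s|)\exp\{R^2\max(0,-\operatorname{Re}s)\}\qquad(s\in\mathbb C).\tag{7}$$

Put $L=(8NR^2/\pi)^{1/3}$. Then $\log|F(0)|\le(\frac34+o(1))L$ as $N\to\infty$, uniformly in $F$.

**Proof:** We turn (6) into a pointwise bound, construct a harmonic function adapted to (7), and apply the maximum principle.

*Pointwise bound.* Assume $L\ge2$. Put $\alpha=1/(4L)$, $\theta=1-1/L$ and

$$\tilde F(s)=L\int_\theta^1F(vs)\,dv.$$

Then $\tilde F(0)=F(0)$, and $\tilde F$ satisfies (7). For $s>0$, (6) and the Cauchy-Schwarz inequality give $|\tilde F(s)|^2\le(L/s)(1+s)^{3/2}e^{1/(4\theta s)}$. If $s\ge\alpha$, then $L/s\le4L^2$ and $1/(4\theta s)\le1/(4s)+2$. Therefore

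$$|\tilde F(s)|\le6L(1+s)e^{1/(8s)}\qquad(s\ge\alpha).\tag{8}$$

*Harmonic function.* Let $\Omega$ be the plane with the horizontal slit $[0,\infty)$ and the two vertical slits $\{\mathrm iy:|y|\ge2\}$ removed. For $\sigma\in\Omega$, use principal branches to define

$$c=\frac{\sigma+\sqrt{\sigma^2+4}}2,\qquad\varphi=\arccos c,\qquad U_0(\sigma)=\operatorname{Re}(\varphi+\tan\varphi).$$

We have $\sigma=c-1/c$. Hence $c$ is never purely imaginary and never lies in $[1,\infty)$. Since $c>0$ for negative $\sigma$, connectedness gives $\operatorname{Re}c>0$ on $\Omega$. It follows that $0<\operatorname{Re}\varphi<\pi/2$, so $U_0$ is harmonic and nonnegative. It has three further properties.

(a) $U_0(\sigma)\ge-\operatorname{Re}\sigma-1$. This follows from
$$\varphi+\tan\varphi+\sigma=\varphi+c-\tan(\pi/4-\varphi/2)$$
and the fact that $|\tan\zeta|\le1$ when $|\operatorname{Re}\zeta|\le\pi/4$.

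(b) $U_0\to\pi/2$ at each point of the vertical slits. There the limiting values of $c$ are nonzero and purely imaginary, so $\operatorname{Re}\varphi\to\pi/2$ and $\operatorname{Re}\tan\varphi\to0$.

(c) $U_0(\sigma)\sim2\sqrt{-\sigma}$ as $\sigma\uparrow0$, because $c=1+\sigma/2+O(\sigma^2)$.

*Maximum principle.* On the domain of those $s$ for which $\pi R^2(s-\alpha)/(2N)\in\Omega$, put

$$U(s)=\frac{2N}\pi U_0\Big(\frac{\pi R^2(s-\alpha)}{2N}\Big),\qquad z=\sqrt{1-s/\alpha},\quad\operatorname{Re}z>0.$$

Since $s=\alpha(1-z^2)$, we have $1+|s|\le2|1+z|^2$. Consider the subharmonic function

$$h(s)=\log\frac{|\tilde F(s)|}{12L|1+z|^2}-\frac L2\operatorname{Re}\frac1{1+z}-U(s).$$

It is bounded above, by (7), (a) and $U\ge0$.

On the horizontal slit $s\ge\alpha$, the boundary values of $z$ are purely imaginary, and $\frac L2\operatorname{Re}\frac1{1+z}=\frac1{8s}$. Thus (8) gives $\limsup h\le0$ there. On the vertical slits $\operatorname{Re}s=\alpha>0$ and $U\to N$, so (7) gives the same conclusion.

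Hence $h(0)\le0$. At $s=0$ we have $z=1$, and (c) gives

$$U(0)\sim\frac{4N}\pi\Big(\frac{\pi R^2}{8NL}\Big)^{1/2}=\frac L2.$$

Therefore $\log|F(0)|\le\log(48L)+L/4+(1+o(1))L/2$. Q.E.D.

**Theorem 1:** Fix $\lambda,C>0$. In the intercept only model, every $n$-design satisfies

$$Var(\hat\beta_0)\ge\exp\{-(\tfrac32+o(1))L_n\},$$

where the $o(1)$ term does not depend on the design or its dimension.

**Proof:** Let $x_*$ be the center of a ball of radius $R$ containing the sites, and put $y_i=x_i-x_*$. For any nonzero $w$, scaled so that $Q(w)=1/4$, define

$$F_0(s)=\sum_iw_ie^{-s\|y_i\|^2},\qquad F_1(s)=\sum_iw_i\langle\mathbf e,y_i\rangle e^{-s\|y_i\|^2}.$$

We carry $F_1$ along for use in Section 4. Expanding $e^{2s\langle y_i,y_j\rangle}$ gives, for $s>0$,

$$\sum_{i,j}w_iw_je^{-s\|y_i-y_j\|^2}=\sum_{l\ge0}\frac{(2s)^l}{l!}\Big\|\sum_iw_ie^{-s\|y_i\|^2}y_i^{\otimes l}\Big\|^2\ge F_0(s)^2+2sF_1(s)^2.$$

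By (3), the integral of the left side against $p$ is $Q(w)$. Both $p(s)$ and $2sp(s)$ are at least $\frac14(1+s)^{-3/2}e^{-1/(4s)}$. Thus $F_0$ and $F_1$ satisfy (6).

On the ball $\|y\|\le R$, the functions $e^{-s\|y\|^2}$ and $\langle\mathbf e,y\rangle e^{-s\|y\|^2}$ and their gradients are bounded by $K_R(1+|s|)\exp\{R^2\max(0,-\operatorname{Re}s)\}$. Applying Lemma 1 to their real and imaginary parts gives (7) with $N=(\frac12+\eta)\log n+O(1)$. The $O(1)$ term depends only on $\eta$ and $R$.

We apply Lemma 2, let $\eta\downarrow0$, and undo the scaling of $w$. For all real weights we obtain

$$\Big(\sum_iw_i\Big)^2+\Big(\sum_iw_i\langle\mathbf e,y_i\rangle\Big)^2\le\exp\{(\tfrac32+o(1))L_n\}\,Q(w).\tag{9}$$

The theorem follows from (2) with $\sum w_i=1$. Q.E.D.

*3.2 A sequence attaining the bound*

The construction places the sites in orthogonal directions, with evenly spaced squared distances from the origin. We include a random version for use in finite dimensions.

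**Lemma 3:** Fix any $R>0$. Let $k\to\infty$ and $r=r_k\to R$. Put $u_i=r^2i/k$ and $x_i=\sqrt{u_i}\,g_i$ for $1\le i\le k$, where either

(i) the $g_i$ are orthonormal, or

(ii) the $g_i$ are independent $N(0,I_m/m)$ vectors, with $m=m_k\ge\log k$.

Put $L=(4R^2\log k/\pi)^{1/3}$. There are nonrandom weights with $\sum w_i=1$ and

$$E\,Q(w)\le\exp\{-(\tfrac32-o(1))L\},$$

where the expectation is over the sites.

**Proof:** We define the weights, derive two bounds for an associated analytic function, and then combine the bounds.

*Weights.* Let $Z=\|g_1\|$ and $\kappa(u)=Ee^{-Z\sqrt u}$. By (3), $\kappa(u)=\int e^{-su}d\mu(s)$ for a probability measure $\mu$ on $(0,\infty)$. This formula extends $\kappa$ analytically to $\operatorname{Re}u>0$, and shows that the matrix $A=[\kappa(u_i+u_j)]$ is positive semidefinite.

For $i\ne j$, the distance $\|x_i-x_j\|$ has the law of $Z\sqrt{u_i+u_j}$. Thus $E\boldsymbol\Sigma-A$ is diagonal, with entries in $[0,1]$. Put

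$$a=(A+I)^{-1}\mathbf 1,\qquad M^2=\mathbf 1'a=a'Aa+\|a\|^2,\qquad w=a/M^2.$$

Then $\sum w_i=1$ and $E\,Q(w)\le w'(A+I)w=M^{-2}$. These weights minimize $w'(A+I)w$ subject to $\sum w_i=1$, so comparison with a coordinate vector gives $M^2\ge1/2$. It remains to prove that

$$1/M\le\exp\{-(\tfrac34-o(1))L\}.\tag{10}$$

*Two bounds.* Let $H(u)=\sum a_i\kappa(u+u_i)$. The Cauchy-Schwarz inequality in $L^2(\mu)$, and the identity $H(u_i)=1-a_i$, give

$$|H(u)|\le M\kappa(2\operatorname{Re}u)^{1/2}\le M\quad(\operatorname{Re}u>0),\qquad\sum_i|H(u_i)-1|^2\le M^2.\tag{11}$$

Put $\delta=1/\log k$ and $b=r^2-2\delta$, so that $b\to R^2$. Cauchy's estimate gives $|H'(u)|\le M/\delta$ for real $u\ge\delta$. Comparing each $u$ with the next grid point, we obtain

$$\int_\delta^{r^2}|H(u)-1|^2du\le\frac{2r^2M^2}k+\frac{2r^6M^2}{k^2\delta^2}=O(M^2/k).$$

Let $\tilde H(u)=\delta^{-1}\int_\delta^{2\delta}H(u+v)\,dv$. This function satisfies the first bound in (11). Moreover, $(\tilde H-1)/(3M)$ has modulus at most $1$ in the right half-plane, and modulus $O(\sqrt{\log k/k})$ on $(0,b]$.

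On the right half-plane with $(0,b]$ removed, $\frac2\pi\operatorname{Re}\arcsin(b/u)$ is bounded and harmonic. Its boundary values are $1$ on the slit and $0$ on the imaginary axis away from the origin. The maximum principle gives

$$\log\frac{|\tilde H(u)-1|}{3M}\le-(1-o(1))\frac{\log k}\pi\operatorname{Re}\arcsin\frac bu.\tag{12}$$

Now put $\Phi(\omega)=\tilde H(L^2\omega)/M$. Uniformly on compact subsets of $\operatorname{Re}\omega>0$,

$$\log|\Phi(\omega)|\le-L\left(\sqrt{\tfrac12\operatorname{Re}\omega}-o(1)\right),\tag{13}$$

$$\log|\Phi(\omega)-1/M|\le-L\left(\tfrac14\operatorname{Re}(1/\omega)-o(1)\right).\tag{14}$$

Bound (14) follows from (12), because $b\log k/(\pi L^2)\sim L/4$. Bound (13) follows from (11). In case (i), $Z=1$. In case (ii), $P(Z<1-\eta)\le e^{-c_\eta m}$ for each $\eta>0$, and this is negligible because $m/L\to\infty$.

Cauchy's estimate on discs of radius $1/L$ shows that $\log|\Phi'(\omega)|$ is bounded by the right sides of both (13) and (14).

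*Combining the bounds.* Fix $B\ge3$. On the closed half-disc $\{\operatorname{Re}z\ge0,\ |z|\le B\}$, put

$$\omega(z)=\frac{z+2}{(z+1)^2},\qquad\Psi(z)=\operatorname{Re}\Big(\frac1{1+z}+\frac z4\Big).$$

Since $1/\omega(z)=z+1/(z+2)$, we have $\operatorname{Re}(1/\omega(z))>\operatorname{Re}z$. The image of the half-disc is therefore a compact subset of the open right half-plane.

On the diameter $z=\mathrm iy$, we have $\operatorname{Re}\omega=2/(1+y^2)^2$, and so $\sqrt{\frac12\operatorname{Re}\omega}=\Psi(z)$. On the arc $|z|=B$, we have $\frac14\operatorname{Re}(1/\omega)\ge\Psi(z)-1/B$. Hence

$$\log|\Phi'(\omega(z))|\le-L\,(\Psi(z)-1/B-o(1))$$

on the whole boundary. As $\Psi$ is harmonic, the same inequality holds inside.

For real $z\in[0,B]$, the inequality $\frac1{1+z}+\frac{1+z}4\ge1$ gives $\Psi(z)\ge3/4$. The corresponding values of $\omega(z)$ cover $[\omega(B),2]$. Using (14) at $\omega(B)$ and (13) at $2$, we find

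$$\frac1M\le\Big|\frac1M-\Phi(\omega(B))\Big|+\int_{\omega(B)}^2|\Phi'(\omega)|\,d\omega+|\Phi(2)|$$

$$\le e^{-L(B/4-o(1))}+2e^{-L(3/4-1/B-o(1))}+e^{-L(1-o(1))}.$$

Since $B$ is arbitrary, (10) follows. Q.E.D.

We now define the example in the original units. Let $\mathbf e$ and the vectors $\mathbf e_{j,i}$, for $j\ge1$ and $1\le i\le2^j$, be orthonormal in $\ell_2$. Put

$$\tau_j=\frac C{\sqrt2\,(j+1)},\qquad r_j^2=\frac{C^2}2-\tau_j^2,\qquad x_{j,i}=r_j\sqrt{i/2^j}\;\mathbf e_{j,i}.$$

Block $j$ consists of the sites $x_{j,i}$ and $x_{j,i}+\tau_j\mathbf e$. The *orthogonal sequence* lists the origin, then block 1, then block 2, and so on. It does not depend on $\lambda$.

**Theorem 2:** The first $n$ sites of the orthogonal sequence form an $n$-design, and their largest mutual distance tends to $C$. For every fixed $\lambda>0$, in the intercept only model,

$$Var(\hat\beta_0)=\exp\{-(\tfrac32+o(1))L_n\}.$$

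**Proof:** All sites have norm at most $C/\sqrt2$, and all inner products are nonnegative. Hence no distance exceeds $C$. The distances $(r_j^2+r_{j+1}^2)^{1/2}$ occur in the sequence and tend to $C$.

For large $n$, the first $n$ sites include a complete block $j$ with $k=2^j>n/8$. Apply case (i) of Lemma 3 to the rescaled sites $x_{j,i}$ of this block. Since $L_k\sim L_n$, (2) gives the upper bound. Theorem 1 gives the lower bound. Q.E.D.

Thus $\hat\beta_0$ is consistent along this sequence, even though every pair of errors has correlation at least $e^{-\lambda C}$.

## 4. SLOPE ONLY MODEL

Here the unbiasedness condition is $\sum w_it_i=1$. On $[0,1]$, Natoli et al. (2024) obtain the limit $6\lambda/(\lambda^2+3\lambda+3)$. With unrestricted dimension, the slope has the same optimal rate as the intercept.

**Theorem 3:** Fix $\lambda,C>0$. In the slope only model,

$$Var(\hat\beta_1)\ge\exp\{-(\tfrac32+o(1))L_n\}$$

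uniformly over all $n$-designs. The orthogonal sequence attains this rate.

**Proof:** In the notation of Theorem 1,

$$1=\sum_iw_it_i=\sum_iw_i\langle\mathbf e,y_i\rangle+\langle\mathbf e,x_*\rangle\sum_iw_i.$$

The origin is a site, so $\|x_*\|\le R$. The left side of (9) is therefore at least $1/(1+R^2)$, which proves the lower bound.

For the upper bound, take the block and the weights used in Theorem 2, and form

$$T_0=\sum_iw_iY(x_{j,i}),\qquad T_1=\sum_iw_iY(x_{j,i}+\tau_j\mathbf e).\tag{15}$$

Translation does not change the covariance, so both statistics have variance $Q(w)$. The statistic $T_1/\tau_j$ is unbiased for $\beta_1$. Finally, $\tau_j^{-2}=O(\log^2n)=e^{o(L_n)}$. Q.E.D.

## 5. INTERCEPT and SLOPE MODEL

We now estimate both coefficients together. We then give two results in finite dimensions that apply to all three models.

*5.1 Variances and covariance*

**Theorem 4:** Fix $\lambda,C>0$. In the intercept and slope model, both $Var(\hat\beta_0)$ and $Var(\hat\beta_1)$ are at least $\exp\{-(\frac32+o(1))L_n\}$, uniformly over all $n$-designs. The orthogonal sequence attains both rates, and along it

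$$|Cov(\hat\beta_0,\hat\beta_1)|\le\exp\{-(\tfrac32+o(1))L_n\}.$$

**Proof:** The second coefficient adds a constraint to (2), so the lower bounds follow from Theorems 1 and 3.

In (15), $E(T_0)=\beta_0$ and $E(T_1)=\beta_0+\tau_j\beta_1$. Thus $T_0$ is unbiased for $\beta_0$, with variance $Q(w)$. Likewise $(T_1-T_0)/\tau_j$ is unbiased for $\beta_1$, with variance at most $4Q(w)/\tau_j^2$. This proves the upper bounds. The covariance bound is the Cauchy-Schwarz inequality. Q.E.D.

The sites of the orthogonal sequence have bounded distances but do not lie in a compact set. Consistency is also possible on a compact set that the sample fills in. Fix $\lambda$. For each $l\ge2$, Theorem 4 with $C/l$ in place of $C$ gives a finite design within distance $C/l$ of the origin, with both variances below $1/l$. The union of these designs is compact and has diameter at most $C$. Sampling them in order makes both estimators consistent.

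*5.2 Finite dimensions*

A dimension only slightly larger than $\log n$ is enough for the optimal rate.

**Theorem 5:** Fix $\lambda,C>0$, and suppose that $d_n/\log n\to\infty$. There are $n$-designs in $\mathbb R^{d_n}$ for which all four estimators have variance $\exp\{-(\frac32+o(1))L_n\}$.

**Proof:** Put $k=\lfloor(n-1)/2\rfloor$ and $m=d_n-1$. Choose $\eta=\eta_n\to0$ with $m\eta^2/\log n\to\infty$. Let $\tau=R/\log k$ and $r=(R-\tau)/(1+\eta)$. Draw the sites $x_i$ of Lemma 3, case (ii), in the hyperplane orthogonal to $\mathbf e$.

Gaussian concentration gives $P(Z>1+\eta)\le e^{-m\eta^2/2}$. By a union bound, with probability tending to one,

$$\|x_i\|\le R-\tau,\qquad\|x_i-x_j\|\le\sqrt2\,(R-\tau)\qquad\text{for all }i,j.$$

With probability at least $1/2$, the weights of Lemma 3 satisfy $Q(w)\le2E\,Q(w)$. Fix an outcome with both properties.

The sites $0$, $x_i$ and $x_i+\tau\mathbf e$ have diameter at most $\sqrt2R=\lambda C$, so they form an $n$-design in the original units. The statistics (15), formed from these sites, give the upper bounds as before. Theorems 1, 3 and 4 give the lower bounds. Q.E.D.

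*5.3 Sample size*

On $[0,1]$, the formula of Natoli et al. (2024) for the intercept only model can be written as

$$\frac1{Var(\hat\beta_0)}=1+(n-1)\tanh\frac\lambda{2(n-1)}.$$

The variance is therefore within 10% of its limit once $n\ge1+\lambda$. In high dimensions the corresponding sample size is at least exponentially large.

**Theorem 6:** Fix $\lambda,C>0$ and any one of the four estimators. Let $B_d$ be the ball of diameter $C$ centered at the origin of $\mathbb R^d$. Let $v_d>0$ be the infimum of the variance over all finite sets of sites in $B_d$. There is a constant $\gamma=\gamma(\lambda,C)>0$ such that, for all large $d$, every set of at most $e^{\gamma d}$ sites in $B_d$ gives a variance of at least

$$e^{\gamma d^{1/3}}\,v_d.$$

**Proof:** Apply case (ii) of Lemma 3 in the hyperplane orthogonal to $\mathbf e$, with $m=d-1$, $k=\lfloor e^{m/4}\rfloor$ and the fixed radius $r=\lambda C/8$. Put $\tau=r$. With probability at least $1-ke^{-m/2}$, every $\|x_i\|$ is at most $2r$. In that event the sites $x_i$ and $x_i+\tau\mathbf e$ lie in the rescaled ball. Markov's inequality and the statistics (15) then give

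$$v_d\le e^{-2\gamma_1d^{1/3}}$$

for some $\gamma_1>0$ and all large $d$.

Now take any set of at most $e^{\gamma d}$ sites in $B_d$. Adding the origin cannot increase the variance, and it produces an $n$-design with $n=\lfloor e^{\gamma d}\rfloor+1$. By Theorems 1, 3 and 4, the variance is at least $e^{-2L_n}$ for large $d$. Choose $\gamma\le\gamma_1$ so small that $2L_n\le\gamma_1d^{1/3}$ for large $d$. The ratio of the variance to $v_d$ is then at least $e^{\gamma_1d^{1/3}}$. Q.E.D.

## 6. CONCLUSION

Under exponential covariance, the inconsistency found by Natoli et al. (2024) holds on bounded domains of every fixed dimension. It does not follow from the bound on distances alone. That bound implies

$$Var(\hat\beta_j)\ge\exp\left\{-\left(\tfrac32+o(1)\right)\left(2\lambda^2C^2\log n/\pi\right)^{1/3}\right\},$$

and the orthogonal sequence shows that neither the power $1/3$ nor the constant can be improved. One sequence attains the rate for all three models and every fixed $\lambda$.

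The results also bear on the search for a sample size at which to stop. On an interval, a modest sample can nearly reach the limiting variance. On a ball of high dimension, any sample of subexponential size misses the limiting variance by a factor that grows without bound.

Our statements are asymptotic, with $\lambda$ and $C$ fixed, and they identify the leading term of the logarithm of the variance. We have not determined the lower order terms, or the optimal constant when the dimension is a fixed multiple of $\log n$. The latter would be a step toward the best exponent in Theorem 6.

## REFERENCES

Cressie, N. 1993. *Statistics for Spatial Data*. Revised edition. Wiley.

Dette, H., and A. Zhigljavsky. 2021. Reproducing kernel Hilbert spaces, polynomials and the classical moment problem. arXiv:2101.11968.

Johnson, W. B., and J. Lindenstrauss. 1984. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics* 26: 189–206.

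Jung, H. 1901. Ueber die kleinste Kugel, die eine räumliche Figur einschliesst. *Journal für die reine und angewandte Mathematik* 123: 241–257.

Lahiri, S. N. 1996. On inconsistency of estimators based on spatial data under infill asymptotics. *Sankhyā A* 58: 403–417.

Leinster, T. 2013. The magnitude of metric spaces. *Documenta Mathematica* 18: 857–905.

Leinster, T., and M. Meckes. 2023. Spaces of extremal magnitude. *Proceedings of the American Mathematical Society* 151: 3967–3973.

Matoušek, J. 1990. Bi-Lipschitz embeddings into low-dimensional Euclidean spaces. *Commentationes Mathematicae Universitatis Carolinae* 31: 589–600.

McShane, E. J. 1934. Extension of range of functions. *Bulletin of the American Mathematical Society* 40: 837–842.

Meckes, M. W. 2020. On the magnitude and intrinsic volumes of a convex body in Euclidean space. *Mathematika* 66: 343–355.

Morris, M. D., and S. F. Ebey. 1984. An interesting property of the sample mean under a first-order autoregressive model. *The American Statistician* 38: 127–129.

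Natoli, C. W., E. D. White, B. A. Nunnally, A. J. Gutman, and R. R. Hill. 2024. Linear model estimators and consistency under an infill asymptotic domain. arXiv:2403.05503.

Ransford, T. 1995. *Potential Theory in the Complex Plane*. Cambridge University Press.

Reding, L., A. F. López-Lopera, and F. Bachoc. 2024. Asymptotic analysis for covariance parameter estimation of Gaussian processes with functional inputs. arXiv:2404.17222.

Schoenberg, I. J. 1938. Metric spaces and completely monotone functions. *Annals of Mathematics* 39: 811–841.

Stein, M. L. 1999. *Interpolation of Spatial Data: Some Theory for Kriging*. Springer.
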